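\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newenvironment{proof}{\par\noindent{\em Proof.}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\F}[1]{{GF(#1)}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Rang}{\mbox{Rk}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}

\title{Asymptotically perfect covering codes of fixed radius in rank metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank metric has no nontrivial perfect codes. We show that its sphere-covering bound is nevertheless asymptotically exact, for every fixed finite field and every fixed radius $t$. When $m$ and $n$ both tend to infinity, the $m\times n$ matrices can be covered by balls of radius $t$ with density tending to $1$. Almost every matrix then lies in exactly one ball. We show that this cannot be done with additive codes, nor when $\min(m,n)$ exceeds $t$ and stays bounded. For any fixed target density above $1$, a codeword within distance $t$ of a given matrix can be found in polynomial time.
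\end{abstract}

\section{Introduction}

In rank metric, the distance between two $m\times n$ matrices over $\F{q}$ is the rank of their difference. The packing problem for this metric was solved at the outset by Delsarte, Gabidulin and Roth, whose maximum rank distance (MRD) codes meet the Singleton bound for all parameters \cite{Delsarte,Gabidulin,Roth}. None of the nontrivial ones is perfect, see \cite{Chihara,Loidreau}.

Loidreau \cite{Loidreau} asked how far from perfect these codes are. He found that binary square MRD codes correcting one error fill a proportion of the space which tends to $1$. This example is isolated. For every other field, radius or shape, disjoint balls fill less than half of the space. A similar study for symmetric matrices appears in \cite{MZ}.

One can also approach perfection from the other side, by requiring that the balls cover the space and making their overlap small. This is the covering problem, which Gadouleau and Yan studied in \cite{GY1,GY2}. They determined the asymptotic rate of optimal coverings. For a fixed field, a fixed radius $t$ and $n\le m$, their general bound gives coverings of density $O(m)$. When $m\ge n+t$, they obtain density at most $\prod_{j=1}^t(1-q^{-j})^{-1}$. The covering radius has since been studied for matrix codes in \cite{BR} and, through finite geometry, for $\F{q^m}$-linear codes in \cite{BBB}.

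In Hamming metric, Kabatyanskii and Panchenko proved that optimal coverings of radius one over a fixed finite field have density tending to $1$ \cite{KP}. Their construction starts from the perfect Hamming codes. Binary codes of any fixed radius are treated in the recent preprint \cite{Binary}.

We prove that in rank metric the optimal density tends to $1$ for every fixed $q$ and every fixed $t$. In other words, the least number of balls of radius $t$ needed to cover the space is
\[
(1+o(1))\,|GL_t(q)|\;q^{mn-t(m+n)}\qquad\mbox{when }\min(m,n)\to\infty .
\]

The first part of the paper fixes notation and describes two elementary codes. We then show that packings, additive codes and codes of bounded length cannot give such a result, and we state the main theorem.

The construction occupies the next three sections. We first give a procedure which selects one class of errors among those having the same syndrome. We apply it twice: to turn an error of rank one into an error of Hamming weight one, and to impose an arbitrary joint condition on the positions of several Hamming errors. Finally we split an error of rank $t$ into $t$ errors of rank one over an extension field.

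Several ingredients come from earlier work. The use of a Hamming code over an auxiliary alphabet of well-chosen size is due to \cite{KP}. Disjoint representations of a syndrome are combined with the lines of a finite plane in \cite{Binary} and in the works cited there, and our selection procedure is of the same kind. Lemma~\ref{Lem:Closed} is a linear-algebra counterpart of the nearly complete Ruzsa--Szemer\'edi graphs of Alon, Moitra and Sudakov \cite{AMS}. Reading part of an error on zero rows and columns is the error trapping of \cite{SKK}. We also rely on the theorem of Pippenger and Spencer \cite{PS}. Results of that type were applied to coverings by subspaces in \cite{BE}.

\section{Coverings in rank metric}

A code is any nonempty set of $m\times n$ matrices over $\F{q}$, and $t$ is an integer with $1\le t<\min(m,n)$. For a subset $\mc X$ of a finite ambient set, $\pi(\mc X)$ denotes the proportion of elements which belong to $\mc X$. Products are matrix products, so that $xy$ has rank at most one when $x$ is a column and $y$ is a row.

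\subsection{Volume of balls and density}

Let $\mc B_t$ be the number of matrices of rank at most $t$, and put
\[
g_t=|GL_t(q)|,\qquad \beta(n)=\prod_{j=0}^{t-1}(1-q^{j-n}).
\]
The space $\F{q}^n$ has $\beta(n)q^{tn}/g_t$ subspaces of dimension $t$. Each of them contains the rows of $q^{tm}$ matrices, and $\beta(m)q^{tm}$ of these have rank $t$. Therefore
\begin{equation}\label{Eq:Ball}
\beta(m)\beta(n)\,\frac{q^{t(m+n)}}{g_t}\le \mc B_t<\frac{q^{t(m+n)}}{g_t}.
\end{equation}

\begin{defi}
The {\em density} of a code $\mc C$ at radius $t$ is $D(\mc C)=\pi(\mc C)\,\mc B_t$. The code {\em covers} a matrix $A$ if $\Rang(A-C)\le t$ for some $C\in\mc C$. It is a {\em $t$-covering} if it covers all matrices. The least density of a $t$-covering is denoted by $D_q(m,n,t)$.
\end{defi}

The density is the average number of balls containing a matrix. Hence $D_q(m,n,t)\ge1$, which is the sphere-covering bound. The inequality is strict because there are no perfect codes \cite{Loidreau}.

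\subsection{Two elementary codes}

The first code corrects an error whose column space is known.

\begin{lemma}\label{Lem:Erasure}
Let $\FF$ be a finite field and let $t\le s\le r$. There is a subspace $\mc G\subset\FF^{s\times r}$ of codimension $tr$ with the following property. For all $A\in\FF^{s\times r}$ and all $X\in\FF^{s\times t}$ of rank $t$, there is $Y\in\FF^{t\times r}$ such that $A-XY\in\mc G$.
\end{lemma}

\begin{proof}
Take a linear MRD code of minimum distance $t+1$ \cite{Delsarte,Gabidulin}, or $\{0\}$ if $t=s$. It has codimension $tr$. It meets the space $X\,\FF^{t\times r}$, which has dimension $tr$, only in $0$.
\end{proof}

The second code will cover the exceptional matrices left out by the main construction. We say that a set of matrices has {\em width} at most $h$ if membership depends only on $h$ given rows, or only on $h$ given columns.

\begin{lemma}\label{Lem:Patch}
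Let $\mc X\subset\F{q}^{m\times n}$ have width at most $h$, where $h+t\le\min(m,n)$. Then $\mc X$ is covered by a code of density at most $\pi(\mc X)\,q^{t(h+2t)}$.
\end{lemma}

\begin{proof}
Up to transposition, membership depends on $h$ columns. Take the elements of $\mc X$ whose other $n-h$ columns form a block diagonal matrix, with a first block of size $t\times t$. This code has proportion $\pi(\mc X)\,q^{-t(m+n-h-2t)}$, and $\mc B_t<q^{t(m+n)}$. It covers $\mc X$, since
\[
\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}
-\begin{pmatrix}I_t\\A_{21}\end{pmatrix}\begin{pmatrix}I_t&A_{12}\end{pmatrix}
\]
is always block diagonal.
\end{proof}

\section{Lower bounds and asymptotically perfect codes}

Which codes can have density close to $1$? Suppose that $n\le m$ and that $\mc C$ has minimum distance at least $2t+1$. The Singleton bound gives $\pi(\mc C)\le q^{-2tm}$, so that
\[
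D(\mc C)<\frac{1}{g_t\,q^{t(m-n)}}.
\]
The right-hand side is at most $1/2$, except in Loidreau's case $q=2$, $t=1$, $m=n$. For coverings there are two further obstructions.

\begin{prop}\label{Prop:Additive}
A $t$-covering $\mc C$ which is an additive group satisfies $D(\mc C)\ge(1+1/g_t)\,\beta(m)\beta(n)$.
\end{prop}

\begin{proof}
The number $\pi(\mc C)\,q^{t(m+n)}$ is a power of the characteristic, and it exceeds $g_t$ by (\ref{Eq:Ball}). It is thus an integer, at least equal to $g_t+1$. We conclude with the lower bound in (\ref{Eq:Ball}).
\end{proof}

\begin{prop}\label{Prop:Short}
For fixed $q$, $t$ and $n>t$, we have $\inf_{m\ge n}D_q(m,n,t)>1$.
\end{prop}

\begin{proof}
Let $J\ge3$ be the number of $t$-dimensional subspaces $W$ of $\F{q}^n$, and let $V_W$ be the space of matrices with rows in $W$. If $\mc C$ is a $t$-covering, the $J$ sets $\mc C+V_W$ cover the space. Each has proportion at most $p=\pi(\mc C)q^{tm}$. We claim that $Jp\ge1+J^{-2}$, and for this we may assume that $p\le1$.

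Choose $W,W'$ with $\dim(W+W')=t+1$. A coset of $V_W+V_{W'}$ splits into $q^m$ cosets of $V_W$ and into $q^m$ cosets of $V_{W'}$, and these two partitions are independent. If it contains $zq^m$ codewords, then $\mc C+V_W$ and $\mc C+V_{W'}$ together fill a proportion at most $1-(1-\min(z,1))^2$ of it. This function is concave, and the mean of $z$ is $p$. Hence $1\le (J-2)p+2p-p^2$. As $p\ge1/J$, the claim follows.

When $m\to\infty$ we have $\mc B_t\sim Jq^{tm}$, so the lower limit of $D_q(m,n,t)$ is at least $1+J^{-2}$. Moreover each term is larger than $1$.
\end{proof}

Our main result is that no obstruction remains for nonlinear codes of growing length.

\begin{theorem}\label{Theo:Main}
Fix a prime power $q$, an integer $t\ge1$ and $\varepsilon>0$. There is $n_1$ such that, for all $m,n\ge n_1$, there is a $t$-covering $\mc C\subset\F{q}^{m\times n}$ with
\[
D(\mc C)\le1+\varepsilon .
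\]
For these fixed $q,t,\varepsilon$, a codeword within distance $t$ of any given matrix can be computed in time polynomial in $m+n$.
\end{theorem}

Together with Proposition~\ref{Prop:Short}, this describes all the shapes for which coverings of a fixed radius can be asymptotically perfect.

\begin{corollary}
Fix $q$ and $t$, and let $m_i\ge n_i>t$. Then $D_q(m_i,n_i,t)\to1$ if and only if $n_i\to\infty$.
\end{corollary}

The codes of the theorem behave like perfect codes for almost all inputs.

\begin{corollary}
Let $\mc C$ be the code of Theorem~\ref{Theo:Main}, with $m\ge n>2t$.
\begin{itemize}
\item All matrices, except a proportion at most $\varepsilon$, are within distance $t$ of exactly one codeword.
\item Add a uniformly chosen error of rank at most $t$ to an independent, uniformly chosen codeword. The decoder recovers the codeword with probability at least $1/(1+\varepsilon)$.
\item $\mc C$ has more than $g_t\,q^{t(m-n)}$ times as many words as an MRD code of minimum distance $2t+1$.
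\end{itemize}
\end{corollary}

\begin{proof}
The number of balls containing a matrix is at least $1$ and has mean at most $1+\varepsilon$, which gives the first point. Among the $|\mc C|\,\mc B_t$ pairs formed by a codeword and an error, exactly $q^{mn}$ are decoded correctly, one for each received matrix. The last point follows from $\pi(\mc C)\ge1/\mc B_t$ and (\ref{Eq:Ball}).
\end{proof}

\section{Selecting one class of errors}

By Proposition~\ref{Prop:Additive}, linear checks alone cannot prove the theorem. We will use too few of them, so that each syndrome corresponds to many errors. This section constructs a nonlinear condition which selects one class among these errors, at almost exactly the cost given by counting.

\subsection{Three tools}

In a hypergraph, a {\em cover} is a set of edges whose union contains all vertices. The {\em codegree} of two distinct vertices is the number of edges containing both.

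\begin{theorem}[Pippenger and Spencer \cite{PS}]\label{Theo:PS}
Fix $k\ge2$. Consider a sequence of $k$-uniform hypergraphs in which all degrees are $(1+o(1))\Delta$ and all codegrees are $o(\Delta)$, uniformly, where $\Delta\to\infty$. Then the edges can be partitioned into $(1-o(1))\Delta$ covers.
\end{theorem}

The next lemma will make the errors with a given syndrome linearly independent.

\begin{lemma}\label{Lem:Inverse}
Let $\FF$ be a finite field and let $s\ge1$. For every extension $\FF'$ of large enough degree, there is an injective $\FF$-linear map $\ell:\FF^s\to\FF'$ with the following property. If $y_1,\ldots,y_e$ are nonzero and pairwise non-proportional, then $1/\ell(y_1),\ldots,1/\ell(y_e)$ are linearly independent over $\FF$.
\end{lemma}

\begin{proof}
View vectors as linear forms in $T_1,\ldots,T_s$, and put $c=|\FF|^s>e$. The products $p_i=\prod_{j\ne i}y_j$ are linearly independent, since $p_i$ is the only one which is nonzero modulo $y_i$. Let $\FF'=\FF(\theta)$ have degree at least $c^s$. The substitution $T_l=\theta^{c^{l-1}}$ is injective on polynomials of degree less than $c$. Let $\ell$ be its restriction to linear forms. The images of the $p_i$ are independent, and it remains to divide them by $\prod_j\ell(y_j)$.
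\end{proof}

We also need classes such that any nontrivial mixture of their members falls into a small set, which we can afford to discard.

\begin{lemma}\label{Lem:Closed}
Let $\FF$ be a finite field, $R\ge1$ an integer and $\mc U$ a finite nonempty set. For a sequence of integers $d\to\infty$, there are sets $\mc Z\subset(\FF^d)^R$ with $\pi(\mc Z)\to1$, and permutations $\zeta\mapsto\zeta^u=(\zeta^u_1,\ldots,\zeta^u_R)$ of $\mc Z$ indexed by $u\in\mc U$, such that the following holds for all $\zeta\in\mc Z$.
\begin{itemize}
\item[(a)] For each $k$, the vectors $\zeta_k^u$, $u\in\mc U$, are distinct.
\item[(b)] Let $\lambda_{k,u}\in\FF$ satisfy $\sum_u\lambda_{k,u}=1$ for each $k$. If $\left(\sum_u\lambda_{k,u}\zeta^u_k\right)_{k}$ belongs to $\mc Z$, then there is $u_0$ such that $\lambda_{k,u}=0$ for all $k$ and all $u\ne u_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of all families $M=(M_u)_{u\in\mc U}$ of invertible $2R\times2R$ matrices over $\FF$, and let $d=2|\Gamma|e$. We view $\zeta\in(\FF^d)^R$ as a family $(Z_M)_{M\in\Gamma}$ of $2R\times e$ matrices, where $\zeta_k$ provides the rows $2k-1$ and $2k$ of all of them. Let $\mc Z$ be the set on which every $Z_M$ has rank $2R$. Its proportion tends to $1$ when $e\to\infty$. We define $\zeta^u=(M_uZ_M)_{M\in\Gamma}$.

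To prove (a) for $u\ne u'$, take $M$ such that $M_u$ and $M_{u'}$ differ in row $2k$.

In (b), the mixture is the family of matrices $\left(\sum_u\Lambda_uM_u\right)Z_M$. Here $\Lambda_u$ is the diagonal matrix with entries $\lambda_{1,u},\ldots,\lambda_{R,u}$, each repeated twice, and $\sum_u\Lambda_u=I$. Suppose that at least two of the $\Lambda_u$ are nonzero. Then there are nonzero vectors $v_u\in\FF^{2R}$ with $\sum_u\Lambda_uv_u=0$:
\begin{itemize}
\item If some $\Lambda=\Lambda_{u_1}$ is neither $0$ nor $I$, take $v_{u_1}=(\Lambda-I)\mathbf 1$ and $v_u=\Lambda\mathbf 1$ for $u\ne u_1$, where $\mathbf 1$ is the all-one vector.
\item Otherwise $c\ge2$ of the $\Lambda_u$ are equal to $I$ and the others are zero. In dimension at least two, $0$ is a sum of two nonzero vectors and also of three. It is therefore a sum of $c$ nonzero vectors.
\end{itemize}
Take $M\in\Gamma$ such that each $M_u$ has first column $v_u$. Then $\sum_u\Lambda_uM_u$ is singular, so the mixture is not in $\mc Z$.
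\end{proof}

\subsection{The selection procedure}

Let $\mc A$ and $\mc U$ be finite nonempty sets. For two words $w,w'\in\mc A^{\mc U}$, we write $w\sim_uw'$ if they agree outside the position $u$.

We are given a finite field $\FF$, a prime $P$, a finite nonempty set $\Sigma$, and a finite set $\Omega$ partitioned into nonempty {\em classes} $\Omega_{S,j}$, where $S\in\Sigma$ and $0\le j\le P$. We put $\Omega_S=\bigcup_j\Omega_{S,j}$. In the applications, $\Omega_S$ is a set of errors with syndrome $S$. Each $\omega\in\Omega$ has a label $u(\omega)\in\mc U$ and $R$ column vectors $x_k(\omega)\in\FF^{s_k}$. We assume two conditions.
\begin{itemize}
\item[(I)] {\em Independence:} for all $S$ and $k$, the vectors $x_k(\omega)$, $\omega\in\Omega_S$, are linearly independent.
\item[(C)] {\em Closure:} if $\omega\in\Omega$ satisfies $x_k(\omega)\in\langle x_k(\Omega_{S,j})\rangle$ for every $k$, then $\omega\in\Omega_{S,j}$.
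\end{itemize}
For an integer $\nu$, we define
\[
\mc M=\prod_{k=1}^R\FF^{s_k\times\nu},\qquad
V_\omega=\prod_{k=1}^R x_k(\omega)\,\FF^{1\times\nu}\subset\mc M .
\]

\begin{prop}\label{Prop:Select}
Assume (I) and (C), and let $\nu\to\infty$. There are maps $j_S:\mc M\to\{0,\ldots,P\}$ and $w_S:\mc M\to\mc A^{\mc U}$ for $S\in\Sigma$, and sets $\mc E_w\subset\mc M$ for $w\in\mc A^{\mc U}$, such that
\begin{equation}\label{Eq:Select}
\pi(\mc E_w)\le(1+o(1))\,\frac{|\mc A|^{1-|\mc U|}}{P\,|\FF|^{R\nu}}
\end{equation}
and such that the following holds for all $B\in\mc M$ and $S\in\Sigma$. If $\omega\in\Omega_{S,j_S(B)}$ and $w\sim_{u(\omega)}w_S(B)$, then $B+V_\omega$ meets $\mc E_w$.
\end{prop}

\begin{proof}
{\em Symbols.} Given $\Theta\subset\Omega$ and a finite alphabet, we build a function on $\mc M$, called a {\em symbol attached to $\Theta$}. Reserve $\nu'\ge\max_k s_k$ columns in each factor of $\mc M$. Identify $\FF^{1\times\nu'}$ with the extension $\mathbb L$ of degree $\nu'$, so that the reserved part of $B$ consists of vectors $B_k\in\mathbb L^{s_k}$. Choose $\FF$-linear maps $f_k:\FF^{s_k}\to\mathbb L$ with kernel $\langle x_k(\Theta)\rangle$, and extend them $\mathbb L$-linearly to $\mathbb L^{s_k}$. The symbol is $\eta\left(\sum_kf_k(B_k)\right)$, where $\eta$ maps $\mathbb L$ onto the alphabet with fibres whose sizes differ by at most one.

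If $x_k(\omega)\in\langle x_k(\Theta)\rangle$ for every $k$, the symbol is constant on each coset of $V_\omega$. Otherwise $\sum_kf_k(B_k)$ is uniformly distributed on each coset, and we say that the symbol is {\em free} for $\omega$.

We use the following symbols, for all $S$, $j$ and $u$:
\begin{itemize}
\item $a_{S,j}\in\F{P}$, attached to $\Omega_S\setminus\Omega_{S,j}$;
\item $b_{S,j,u}\in\mc A$, attached to $\{\omega\in\Omega_{S,j}:u(\omega)\ne u\}$.
\end{itemize}
Their number does not depend on $\nu$, so we can give them disjoint sets of columns with $\nu'\to\infty$. On any coset of $V_\omega$ the symbols are then independent, and the free ones are asymptotically uniform.

Let $\omega\in\Omega_{S,j}$. By (I), the only free symbol of the word $a_S=(a_{S,l})_l$ is $a_{S,j}$, and the only free symbol of $b_{S,j}=(b_{S,j,u})_u$ is $b_{S,j,u(\omega)}$. By (C), all symbols of the other words $b_{S',j'}$ are free. Finally, for $S'\ne S$, at least two symbols of $a_{S'}$ are free. Indeed, if none were free outside the position $j'$, then (I) would give
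\[
x_k(\omega)\in\bigcap_{l\ne j'}\langle x_k(\Omega_{S'}\setminus\Omega_{S',l})\rangle=\langle x_k(\Omega_{S',j'})\rangle
\]
for all $k$, contrary to (C). In particular each symbol is free for some $\omega$, and so is asymptotically uniform on $\mc M$.

{\em A first set.} Let $\mc H$ be the Hamming code of length $P+1$ and codimension $2$ over $\F{P}$. It has covering radius one, and any two columns of its parity-check matrix are independent. Let $j_S(B)$ be a position outside which $a_S(B)$ agrees with a word of $\mc H$, and let $w_S(B)=b_{S,j_S(B)}(B)$.

Fix $w$. Let $\mc D$ be the set of $B\in\mc M$ such that $a_S(B)\in\mc H$ and $b_{S,j}(B)=w$ for all $S$ and $j$. Its proportion tends to
\[
\pi_0=P^{-2|\Sigma|}\,|\mc A|^{-|\Sigma|(P+1)|\mc U|}.
\]
For $\om\ignorespaces ega\in\Omega_{S,j}$, call a coset of $V_\omega$ {\em admissible} if, on this coset, $a_S$ agrees outside $j$ with a word of $\mc H$ and $b_{S,j}\sim_{u(\omega)}w$. The cosets in the statement are admissible, and so is every coset which meets $\mc D$.

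On an admissible coset, the conditions on $a_S$ and on $b_{S,j}$ hold with limiting probabilities $1/P$ and $1/|\mc A|$. The conditions on each other $a_{S'}$ and $b_{S',j'}$ hold with limiting probabilities $P^{-2}$ and $|\mc A|^{-|\mc U|}$. Each admissible coset therefore contains $(1+o(1))\Delta$ elements of $\mc D$, where
\[
\Delta=\pi_0\,P\,|\mc A|^{|\mc U|-1}\,|\FF|^{R\nu}.
\]

{\em Thinning.} Consider the hypergraph whose vertices are the admissible cosets of all the $V_\omega$, with an edge $\{B+V_\omega:\omega\in\Omega\}$ for each $B\in\mc D$. If $\omega\ne\omega'$, then (C) and (I) show that $x_k(\omega)$ and $x_k(\omega')$ are non-proportional for some $k$. So the hypergraph is $|\Omega|$-uniform, and its codegrees are at most $|\FF|^{(R-1)\nu}=o(\Delta)$. Distinct $B$ give distinct edges, since $\bigcap_\omega V_\omega=\{0\}$ by (I). By Theorem~\ref{Theo:PS}, there is a cover with at most $(1+o(1))|\mc D|/\Delta$ edges. We let $\mc E_w$ be the corresponding subset of $\mc D$.
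\end{proof}

\section{Errors of rank one and errors of Hamming weight one}

\subsection{From rank metric to Hamming metric}

The first application associates a word with almost every matrix. Changing one position of the word can then be carried out by an error of rank one, and part of the row vector of this error is prescribed by the position.

We call a subspace of a matrix space {\em $\tau$-thin} if, for some $h\ge1$, it has width at most $h$ and codimension at least $\tau h$.

\begin{prop}\label{Prop:RankOne}
Let $K$ be a field with $Q$ elements, let $N,\tau\ge1$ and $\delta>0$, and let $\mc I,\mc A$ be finite nonempty sets. Put $\mc U=K^N\times\mc I$. There are positive integers $a,b$ and, in the space $K^{a\times(1+N+b)}$,
\begin{itemize}
\item three $\tau$-thin subspaces,
\item a map $\Phi$ with values in $\mc A^{\mc U}$, defined outside these subspaces,
\item sets $\mc F_w$, for $w\in\mc A^{\mc U}$, with
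\begin{equation}\label{Eq:RankOne}
\pi(\mc F_w)\le\frac{1+\delta}{1-1/Q}\cdot\frac{|\mc I|\,|\mc A|^{1-|\mc U|}}{Q^{a+b}},
\end{equation}
\end{itemize}
which have the following property. If $w\sim_{(v,i)}\Phi(A)$, there are a nonzero column $x\in K^a$ and a row $z\in K^b$ such that $A-x\,(1,v,z)\in\mc F_w$.
\end{prop}

\begin{proof}
{\em Classes.} Apply Lemma~\ref{Lem:Closed} over $K$, with $R=2$ and the set $\mc U$. Put $G=\lfloor Q^d/|\mc I|\rfloor$ and fix an injection $\iota:\{1,\ldots,G\}\times\mc I\to K^d$. There are $(Q-1)G|\mc Z|$ triples
\[
j=(\lambda,g,\zeta)\in K^*\times\{1,\ldots,G\}\times\mc Z .
\]
Let $P$ be the largest prime below this number. We keep $P+1$ of the triples, and identify them with $0,\ldots,P$. By the prime number theorem, we can fix $d$ so large that
\begin{equation}\label{Eq:PrimeOne}
\frac1P<(1+\delta)\,\frac{|\mc I|}{(Q-1)\,Q^{3d}}.
\end{equation}
With a triple $j$ and a position $u=(v,i)$ we associate the column and the row
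\[
x^0=\lambda\,(1,\zeta^u_1)\in K^{a_0},\qquad y^0=(1,v,\iota(g,i),\zeta^u_2)\in K^{b_0},
\]
where $a_0=1+d$ and $b_0=1+N+2d$. The pair $(x^0,y^0)$ determines $(j,u)$.

{\em Linear checks.} Choose successively extensions $K_1,K_2,K_3$ of $K$, of large degrees
\[
r_1\ge\tau b_0,\qquad r_2\ge\tau(a_0+r_1),\qquad r_3\ge\tau(b_0+r_2),
\]
together with maps $\ell_1:K^{b_0}\to K_1$, $\ell_2:K^{a_0+r_1}\to K_2$ and $\ell_3:K^{b_0+r_2}\to K_3$ given by Lemma~\ref{Lem:Inverse}. Identify $K_l$ with $K^{r_l}$. For $x=(x^0,x^1,x^2)\in K^{a_0}\times K_1\times K_3$ and $y=(y^0,y^1)\in K^{b_0}\times K_2$, put
\[
H(xy)=\left(x^1\,\ell_1(y^0),\ \ \ell_2(x^0,x^1)\,y^1,\ \ x^2\,\ell_3(y)\right).
\]
This expression is bilinear. It thus defines a linear map $H$ on $K^{s_1\times s_2}$, where $s_1=a_0+r_1+r_3$ and $s_2=b_0+r_2$. The three components are surjective and depend on disjoint blocks, so $H$ is surjective. They depend respectively on $b_0$ columns, on $a_0+r_1$ rows and on $b_0+r_2$ columns.

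Let $\Sigma$ be a set of representatives of $K_1^*\times K_2^*\times K_3^*$ modulo $K^*$. Let $\Omega_{S,j}=\{(S,j,u):u\in\mc U\}$, with $u$ as label. For $\omega=(S,j,u)$, the equation $H(xy)=S$ determines $x^1$, $y^1$ and $x^2$ in turn from $(x^0,y^0)$. We call the resulting vectors $x(\omega)$ and $y(\omega)$, and we check (I) and (C) for $x_1=x$ and $x_2=y^T$.

{\em Independence.} Write $S=(S_1,S_2,S_3)$. Suppose that two elements of $\Omega_S$ have proportional vectors $(x^0,x^1)$. Since $x^1=S_1/\ell_1(y^0)$, their vectors $y^0$ are proportional, and hence equal because they start with $1$. So they have the same $x^1\ne0$, then the same $x^0$, and they coincide. By Lemma~\ref{Lem:Inverse}, the elements $y^1=S_2/\ell_2(x^0,x^1)$ are therefore independent. The same lemma then shows that the $x^2=S_3/\ell_3(y)$ are independent.

{\em Closure.} Let $j=(\lambda,g,\zeta)$, and suppose that $\omega'=(S',j',u')$, with $j'=(\lambda',g',\zeta')$, satisfies
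\[
x(\omega')=\frac{\lambda'}{\lambda}\sum_u\lambda_{1,u}\,x(S,j,u),\qquad y(\omega')=\sum_u\lambda_{2,u}\,y(S,j,u).
\]
The first coordinates give $\sum_u\lambda_{1,u}=\sum_u\lambda_{2,u}=1$. The corresponding mixture of the $\zeta^u$ is $(\zeta')^{u'}$, which lies in $\mc Z$. By Lemma~\ref{Lem:Closed}(b), there is $\omega\in\Omega_{S,j}$ with $x(\omega')=(\lambda'/\lambda)x(\omega)$ and $y(\omega')=y(\omega)$. Applying $H$ gives $S'=(\lambda'/\lambda)S$, so $S'=S$. Then $\omega'=\omega$ by (I).

{\em The sets $\mc F_w$.} Apply Proposition~\ref{Prop:Select}. Define $a$ and $b$ by $a=s_1+\nu$ and $1+N+b=s_2+\nu$. Split each matrix into four blocks, with $A_{11}$ of size $s_1\times s_2$, and put
\[
\mc F_w=\left\{A:\ H(A_{11})=0,\ (A_{12},A_{21}^T)\in\mc E_w\right\}.
\]
We have $\pi(\mc F_w)=Q^{-r_1-r_2-r_3}\pi(\mc E_w)$ and $a+b=1+3d+r_1+r_2+r_3+2\nu$. For large $\nu$, (\ref{Eq:Select}) and (\ref{Eq:PrimeOne}) give (\ref{Eq:RankOne}).

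The thin subspaces are defined by the vanishing of the three components of $H(A_{11})$. Outside them, $H(A_{11})=\mu S$ with $\mu\in K^*$ and $S\in\Sigma$. We put $B=(A_{12},A_{21}^T)$ and $\Phi(A)=w_S(B)$. If $w\sim_u\Phi(A)$, take $\omega=(S,j_S(B),u)$. Proposition~\ref{Prop:Select} provides $x',y'\in K^\nu$ such that
\[
A-\begin{pmatrix}\mu\,x(\omega)\\x'\end{pmatrix}\begin{pmatrix}y(\omega)&y'\end{pmatrix}\in\mc F_w .
\]
This has the required form, since $x(\omega)\ne0$ and $y(\omega)$ starts with $(1,v)$.
\end{proof}

\subsection{A joint condition on several Hamming errors}

The second application concerns $R$ words, each of which may be changed in one position. We want to control the $R$ positions jointly, through an arbitrary list of disjoint sets. Here we work over $\F2$, whatever the value of $q$. Over this field a nonzero vector is determined by the line that it spans, which is what makes condition (C) hold.

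\begin{prop}\label{Prop:Joint}
Let $\mc V$ be a finite set, let $\mc T_1,\ldots,\mc T_\Delta$ be disjoint nonempty subsets of $\mc V^R$, and let $\delta>0$. There are finite nonempty sets $\mc I,\mc A$ and, with $\mc U=\mc V\times\mc I$, a set $\mc W\subset(\mc A^{\mc U})^R$ such that
\begin{equation}\label{Eq:Joint}
\pi(\mc W)\le\frac{1+\delta}{\Delta\,(|\mc A|\,|\mc I|)^R}
\end{equation}
and such that the following holds. For every $w'\in(\mc A^{\mc U})^R$ there is an index $c$ such that, for every $v\in\mc T_c$, some $w\in\mc W$ and $i_1,\ldots,i_R\in\mc I$ satisfy
\[
w_k\sim_{(v_k,i_k)}w'_k\qquad(k=1,\ldots,R).
\]
\end{prop}

\begin{proof}
{\em Classes.} Apply Lemma~\ref{Lem:Closed} over $\F2$, with $\bigcup_c\mc T_c$ as the set indexing the permutations. Let $P$ be the largest prime below $\Delta|\mc Z|$. We keep $P+1$ of the pairs $j=(c,\zeta)$, where $1\le c\le\Delta$ and $\zeta\in\mc Z$. Fix $d$ so large that
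\begin{equation}\label{Eq:PrimeTwo}
\frac1P<\frac{1+\delta/2}{\Delta\,(2^d+1)^R}.
\end{equation}
Put $\mc P=\mc V\times\F2^d$. With $j=(c,\zeta)$ and $v\in\mc T_c$, associate the tuple $p\in\mc P^R$ given by $p_k=(v_k,\zeta_k^v)$. This tuple determines $(j,v)$.

{\em Linear checks.} Let $\mc A=\F{2^r}$ with $r$ large, and let $\ell:(\F2^{\mc P})^R\to\mc A$ be given by Lemma~\ref{Lem:Inverse}. Extend $\ell$ to an $\mc A$-linear form on $(\mc A^{\mc P})^R$. Write $\bar\sigma$ for the sum of the coordinates of $\sigma\in\mc A^{\mc P}$, and define
\[
H(\sigma_1,\ldots,\sigma_R)=\left(\bar\sigma_1+\bar\sigma_2,\ \ldots,\ \bar\sigma_{R-1}+\bar\sigma_R,\ \ell(\sigma_1,\ldots,\sigma_R)\right)\in\mc A^R .
\]
Denote by $1_{p_k}$ the unit vector at the position $p_k$. For $p\in\mc P^R$, the element $\ell_p=\ell(1_{p_1},\ldots,1_{p_R})$ is nonzero. Hence the system
\[
H(e_11_{p_1},\ldots,e_R1_{p_R})=S
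\]
has a unique solution $e_k=e_k(p,S)$ for each $S\in\mc A^R$. Each $e_k(p,\cdot)$ is an $\mc A$-linear form, in which the coefficient of $S_R$ is $1/\ell_p$.

Let $\Sigma$ be the set of $S$ such that, for each $k$, the elements $e_k(p,S)$, $p\in\mc P^R$, are independent over $\F2$. By Lemma~\ref{Lem:Inverse}, for fixed $k$, every nonempty sum of the forms $e_k(p,\cdot)$ is nonzero. Thus $1-\pi(\Sigma)\le R\,2^{|\mc P|^R-r}$. We fix $r$ so large that $\Sigma$ is nonempty and
\begin{equation}\label{Eq:Bad}
2^R\,(1-\pi(\Sigma))\le\frac{\delta/2}{\Delta\,(2^d+1)^R}.
\end{equation}

{\em Independence and closure.} For $j=(c,\zeta)$, let $\Omega_{S,j}=\{(S,j,v):v\in\mc T_c\}$. For $\omega=(S,j,v)$, let $x_k(\omega)=e_k(p,S)\,1_{p_k}$, viewed as a binary column of length $r|\mc P|$. Condition (I) follows from the definition of $\Sigma$, by summing the coordinates in $\mc A$.

Suppose that $x_k(\omega')\in\langle x_k(\Omega_{S,j})\rangle$ for all $k$. By Lemma~\ref{Lem:Closed}(a), the vectors of $x_k(\Omega_{S,j})$ are supported on distinct positions of $\mc P$. Since $x_k(\omega')$ is supported on one position and the scalars are binary, it is equal to one of them, say $x_k(S,j,v^{(k)})$. By Lemma~\ref{Lem:Closed}(b), all the $v^{(k)}$ are equal. So $\omega'$ has the same $R$ vectors as an element of $\Omega_{S,j}$. These vectors determine $S$ and $p$, which proves (C).

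We apply Proposition~\ref{Prop:Select} with a one-element alphabet and a single label. It gives maps $j_S$ and one set $\mc E$, with $\pi(\mc E)\le(1+o(1))/(P\,2^{R\nu})$.

{\em The set $\mc W$.} Let $\mc I=(\F2^d\cup\{*\})\times\F2^\nu$. A position in $\mc U$ is either a pair $(p,y)$ with $p\in\mc P$, or a {\em spare} position $(v,*,y)$ with $v\in\mc V$. In both cases $y$ is a binary row of length $\nu$. For a single word $f\in\mc A^{\mc U}$, put
\[
\begin{array}{ll}
\sigma(f)=\sum f_{p,y}\,1_p\in\mc A^{\mc P}, &
B(f)=\sum(f_{p,y}\,1_p)\,y\in\F2^{r|\mc P|\times\nu},\\[4pt]
\sigma^*(f)=\sum f_{v,*,y}\in\mc A, &
B^*(f)=\sum f_{v,*,y}\,y\in\F2^{r\times\nu}.
\end{array}
\]
The map $(\sigma,B,\sigma^*,B^*)$ is $\F2$-linear. It is surjective because the rows $(1,y)$ span $\F2^{1+\nu}$. Take $\nu\ge r$, and let $\mc G\subset\F2^{r\times\nu}$ be the code of Lemma~\ref{Lem:Erasure} for rank one. We let $\mc W$ be the union of
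\[
\begin{array}{l}
\mc W_1=\{w:\ H((\sigma(w_k))_k)=0,\ (B(w_k))_k\in\mc E\},\\[4pt]
\mc W_2=\{w:\ H((\sigma(w_k))_k)\notin\Sigma,\ \sigma^*(w_k)\in\{0,1\}\mbox{ and }B^*(w_k)\in\mc G\mbox{ for all }k\}.
\end{array}
\]
Then
\[
\pi(\mc W)\le2^{-R(r+\nu)}\left(\frac{1+o(1)}{P}+2^R(1-\pi(\Sigma))\right).
\]
For large $\nu$, (\ref{Eq:PrimeTwo}) and (\ref{Eq:Bad}) give (\ref{Eq:Joint}).

Now let $w'$ be given, and put $S=H((\sigma(w'_k))_k)$ and $B=(B(w'_k))_k$.
\begin{itemize}
\item If $S\in\Sigma$, let $j=j_S(B)=(c,\zeta)$. Given $v\in\mc T_c$, put $\omega=(S,j,v)$. There are rows $y_k$ such that $(B(w'_k)+x_k(\omega)y_k)_k\in\mc E$. Adding $e_k(p,S)$ to each $w'_k$ at the position $(p_k,y_k)$ gives an element of $\mc W_1$.
\item If $S\notin\Sigma$, take any $c$, and let $v\in\mc T_c$. Choose $e_k\ne0$ with $\sigma^*(w'_k)+e_k\in\{0,1\}$, and then $y_k$ with $B^*(w'_k)+e_ky_k\in\mc G$. Adding $e_k$ to each $w'_k$ at the position $(v_k,*,y_k)$ gives an element of $\mc W_2$.
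\end{itemize}
In both cases the modified position of $w'_k$ has first component $v_k$.
\end{proof}

\section{Codes of covering radius $t$}

We now return to matrices over $\F{q}$. Fix $0<\delta<1$ and integers $\kappa>s\ge t$, to be chosen at the end. Put $Q=q^\kappa$ and $K=\F{Q}$.

\subsection{Splitting the supports into classes}

Let $\mc Y$ be the set of $t\times s$ matrices over $\F{q}$ of rank $t$ in reduced echelon form, so that $|\mc Y|=\beta(s)q^{ts}/g_t$. Choose $\alpha_1,\ldots,\alpha_s\in K$ independent over $\F{q}$, and let $M_0\in K^{s\times t}$ have entries $\alpha_i^{q^{j-1}}$. For $Y_0\in\mc Y$, the product $Y_0M_0$ is the Moore matrix of $t$ independent elements, and so is invertible.

Let $\mc L\subset K$ be the kernel of the trace $\Tr:K\to\F{q}$. For $N\ge1$, we define
\[
\mc T(Y_0)=(Y_0M_0)^{-1}\mc L^{t\times N},\qquad \mc T=\bigcup_{Y_0\in\mc Y}\mc T(Y_0)\subset K^{t\times N}.
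\]
The elements of $\mc T$ will represent the row spaces of errors on a block of columns.

We call a column $\gamma\in K^t$ {\em good} if its coordinates are nonzero and the $s$ entries of $M_0\gamma$ are independent over $\F{q}$. The columns which are not good form a union of at most $t+q^s$ hyperplanes of $K^t$. We take $\kappa$ large enough that, if $t\ge2$, there are two non-proportional good columns. A {\em line} is a subset of $K^{t\times N}$ of the form $V+\gamma K^{1\times N}$, with $\gamma$ good.

\begin{lemma}\label{Lem:Lines}
For all large $N$, the set $\mc T$ has a partition $\mc T_1,\ldots,\mc T_\Delta$ in which every part meets every line, with
\begin{equation}\label{Eq:Delta}
\Delta\ge(1-\delta)\,|\mc Y|\,(Q/q^t)^N .
\end{equation}
\end{lemma}

\begin{proof}
Fix a line. The condition $V+\gamma z\in\mc T(Y_0)$ prescribes $\Tr(\theta z_j)$ for each $j\le N$ and each of the $t$ entries $\theta$ of $Y_0M_0\gamma$. Since $\gamma$ is good, these entries span a space of dimension $t$ over $\F{q}$, and distinct $Y_0$ give distinct spaces. The line thus contains exactly $(Q/q^t)^N$ points of each $\mc T(Y_0)$, and at most $(Q/q^{t+1})^N$ points common to any two of these sets. Hence every line contains $(1+o(1))|\mc Y|(Q/q^t)^N$ points of $\mc T$, and this number tends to infinity with $N$.

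If $t=1$ there is only one line, and we split $\mc T$ into singletons. If $t\ge2$, take the lines as vertices, and let each $V\in\mc T$ give the edge formed by the lines through $V$. The size of the edges is the number of good directions, which does not depend on $N$. Two distinct lines share at most one point. We conclude by Theorem~\ref{Theo:PS}.
\end{proof}

\subsection{Proof of the theorem}

Fix $N$ and a partition as in Lemma~\ref{Lem:Lines}. View a matrix $V\in K^{t\times N}$ as the tuple of its rows $v_1,\ldots,v_t$. Proposition~\ref{Prop:Joint}, applied with $\mc V=K^N$ and $R=t$, gives $\mc I$, $\mc A$ and $\mc W$. Proposition~\ref{Prop:RankOne}, applied to these sets with $\tau=5t^2$, gives $a$, $b$, $\Phi$ and the sets $\mc F_w$.

\paragraph{A code over $K$.}
Consider matrices over $K$ with $m'=t-1+ta$ rows and $n'=t+N+tb$ columns. There are $t-1$ {\em top} rows, followed by $t$ groups of $a$ rows. There are $t$ {\em pivot} columns, then $N$ {\em middle} columns, then $t$ groups of $b$ columns.

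The {\em $k$th block} of a matrix is taken on the $k$th group of rows. It consists of the $k$th pivot column, the middle columns and the $k$th group of columns, and has size $a\times(1+N+b)$. Let $\mc C'$ be the set of matrices such that
\begin{itemize}
\item the top rows are zero;
\item for each $k$, the $k$th group of rows is zero in all pivot columns except possibly the $k$th;
\item for some $w\in\mc W$, the $k$th block belongs to $\mc F_{w_k}$ for every $k$.
\end{itemize}
These conditions involve disjoint sets of entries. Put $\theta=(1+\delta)^{t+1}(1-1/Q)^{-t}$. When we multiply the bounds (\ref{Eq:RankOne}) and (\ref{Eq:Joint}), all powers of $|\mc A|$ and $|\mc I|$ cancel, and we obtain
\begin{equation}\label{Eq:Count}
\pi(\mc C')\le Q^{-(t-1)n'}\,Q^{-t(t-1)a}\,\frac{\theta}{\Delta\,Q^{t(a+b)}}
=\frac{\theta}{\Delta\,Q^{tm'+(t-1)N+t^2b}}.
\end{equation}

\paragraph{Covering over $K$.}
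Let $A'\in K^{m'\times n'}$. Write its top rows as $T=(T_0\mid T_{\rm mid}\mid T_1\mid\cdots\mid T_t)$, where $T_0$ is the part in the pivot columns.

Suppose that the right kernel of $T_0$ is spanned by a good column $\gamma$. This is automatic for $t=1$. Since $\gamma_k\ne0$, deleting the $k$th column of $T_0$ leaves an invertible matrix. Let $A'_k$ be the $k$th group of rows. There is then a unique $G_k$ such that $A'_k-G_kT$ is zero in the pivot columns other than the $k$th. Let $\tilde A_k$ be the part of $A'_k-G_kT$ in the $k$th block.

We call $A'$ {\em regular} if $T_0$ is as above and no $\tilde A_k$ lies in one of the three thin subspaces. We claim that for every regular $A'$ there are $V\in\mc T$, a matrix $Z$, and a matrix $X'\in K^{m'\times t}$ of rank $t$, such that
\begin{equation}\label{Eq:Claim}
A'-X'\,(I_t\mid V\mid Z)\in\mc C' .
\end{equation}

Apply Proposition~\ref{Prop:Joint} to $w'=(\Phi(\tilde A_k))_k$, and let $c$ be the resulting index. The solutions of $T_0V=T_{\rm mid}$ form a line, so one of them belongs to $\mc T_c$. For this $V$ we obtain $w\in\mc W$ with $w_k\sim_{(v_k,i_k)}\Phi(\tilde A_k)$ for all $k$. Proposition~\ref{Prop:RankOne} then gives $x_k\ne0$ and $z_k$ such that
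\[
\tilde A_k-x_k\,(1,v_k,z_k)\in\mc F_{w_k}.
\]
Let $Z_k\in K^{t\times b}$ be the unique solution of $T_0Z_k=T_k$ whose $k$th row is $z_k$. Put $Y'=(I_t\mid V\mid Z_1\mid\cdots\mid Z_t)$, so that $T=T_0Y'$. Define $X'$ to be $T_0$ on the top rows and $G_kT_0+x_k\mathbf e_k$ on the $k$th group of rows, where $\mathbf e_k$ is the $k$th row of $I_t$.

The top rows of $A'-X'Y'$ are zero. Its $k$th group of rows is $A'_k-G_kT-x_k\mathbf e_kY'$. This is zero in the pivot columns other than the $k$th, and it equals $\tilde A_k-x_k(1,v_k,z_k)$ on the $k$th block. Hence $A'-X'Y'\in\mc C'$.

Finally, a vector in the kernel of $X'$ is a multiple of $\gamma$, and $X'\gamma$ contains $x_1\gamma_1\ne0$. So $X'$ has rank $t$, which proves the claim.

\paragraph{Descent to $\F{q}$.}
Put $m_0=\kappa m'$ and $n_0=s+(\kappa-1)N+\kappa tb$. We define two block diagonal matrices.
\begin{itemize}
\item $L\in K^{m'\times m_0}$ has $m'$ blocks. Each is a row listing a basis of $K$ over $\F{q}$.
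\item $M\in K^{n_0\times n'}$ has as blocks the matrix $M_0$, then $N$ columns listing a basis of $\mc L$, then $tb$ columns listing a basis of $K$.
\end{itemize}
Multiplication by $L$ is a bijection from $\F{q}^{m_0}$ to $K^{m'}$, and $M$ has rank $n'$. So $A\mapsto LAM$ is a surjective $\F{q}$-linear map from $\F{q}^{m_0\times n_0}$ to $K^{m'\times n'}$. Let $\mc C_0$ be the inverse image of $\mc C'$. By (\ref{Eq:Delta}) and (\ref{Eq:Count}),
\begin{equation}\label{Eq:Core}
\pi(\mc C_0)\le\frac{\theta}{(1-\delta)\,|\mc Y|\,q^{t(m_0+n_0-s)}}
=\frac{\theta}{(1-\delta)\,\beta(s)}\cdot\frac{g_t}{q^{t(m_0+n_0)}}.
\end{equation}

Suppose that $A'=LAM$ is regular, and take (\ref{Eq:Claim}), with $V\in\mc T(Y_0)$. The entries of $Y_0M_0V$ lie in $\mc L$. Hence there is a matrix $Y$ over $\F{q}$, starting with $Y_0$, such that $YM=Y_0M_0\,(I_t\mid V\mid Z)$. There is also a matrix $X$ over $\F{q}$ with $LX=X'(Y_0M_0)^{-1}$. Both have rank $t$, and
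\[
A-XY\in\mc C_0 .
\]

\paragraph{Extension to all large sizes.}
Let $m,n\ge n_1=m_0+n_0$. Split the $m\times n$ matrices into four blocks, with $A_{11}$ of size $m_0\times n_0$. Let $\mc C_1$ be the set of matrices such that $A_{11}\in\mc C_0$, while $A_{12}$ and $A_{21}^T$ belong to codes given by Lemma~\ref{Lem:Erasure}. We have $\pi(\mc C_1)=\pi(\mc C_0)\,q^{-t(m+n-m_0-n_0)}$. By (\ref{Eq:Ball}) and (\ref{Eq:Core}),
\[
D(\mc C_1)\le\frac{\theta}{(1-\delta)\,\beta(s)}.
\]
If $LA_{11}M$ is regular, take $X$ and $Y$ as above. Lemma~\ref{Lem:Erasure} gives $X_2$ and $Y_2$ such that
\[
A-\begin{pmatrix}X\\X_2\end{pmatrix}\begin{pmatrix}Y&Y_2\end{pmatrix}\in\mc C_1 .
\]

\paragraph{The irregular matrices.}
It remains to cover the matrices $A$ for which $A'=LA_{11}M$ is not regular. They fall into $3t+1$ sets, to which we apply Lemma~\ref{Lem:Patch}. Its hypothesis holds because these sets depend only on $A_{11}$, and $m_0,n_0\ge t$. Note that $A'$ is uniformly distributed when $A$ is.

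The first set is the one on which the kernel of $T_0$ is not spanned by a good column. It is empty for $t=1$. For $t\ge2$, this kernel then contains a nonzero vector of one of at most $t+q^s$ fixed hyperplanes. For each hyperplane, this amounts to the vanishing of a nonzero polynomial of degree $t-1$ in the entries of $T_0$. So the set has proportion at most $t(t+q^s)/Q$. It depends only on the first $s$ columns of $A$, and it can therefore be covered with density at most
\[
t\,(t+q^s)\,q^{t(s+2t)}/Q .
\]

On each of the other sets, $T_0$ has a good kernel and a given $\tilde A_k$ lies in a given thin subspace, of width at most $h$ and codimension at least $5t^2h$. Once the entries of $A'$ outside the $k$th block are fixed, $\tilde A_k$ is a translate of this block. The set thus has proportion at most $Q^{-5t^2h}$. Membership depends either on the top rows and $h$ further rows of $A'$, or on the pivot columns and at most $h$ further columns. As $s<\kappa$, the width in $A$ is at most $\kappa(h+t)$. The set can therefore be covered with density at most
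\[
Q^{-5t^2h}\,Q^{t(h+t)}\,q^{2t^2}\le1/Q .
\]

Let $\mc C$ be the union of $\mc C_1$ and these codes. It is a $t$-covering, and
\[
D(\mc C)\le\frac{(1+\delta)^{t+1}}{(1-\delta)\,\beta(s)\,(1-1/Q)^t}
+\frac{t\,(t+q^s)\,q^{t(s+2t)}+3t}{Q}.
\]
We choose $\delta$ small, then $s$ large, then $\kappa$ large, so that the right-hand side is at most $1+\varepsilon$. All other parameters, including $n_1$, are chosen after these three. They depend only on $q$, $t$ and $\varepsilon$.

\paragraph{Decoding.}
The block $A_{11}$ has bounded size. A fixed table therefore gives either an irregular set containing $A$, or the pair $(X,Y)$. In the first case we use the formula in the proof of Lemma~\ref{Lem:Patch}. In the second case we find $X_2$ and $Y_2$ by solving two linear systems. This takes polynomial time, and the proof of Theorem~\ref{Theo:Main} is complete.\hfill$\blacksquare$

\section{Conclusion}

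For a fixed field and a fixed radius, the absence of perfect codes has no asymptotic effect on the size of optimal coverings in rank metric, provided that both sides of the matrices grow. Loidreau's binary example thus has a covering counterpart for every $q$ and $t$, and this counterpart is necessarily nonlinear.

Our proof gives no useful estimate of $n_1$. The rate at which $D_q(m,n,t)$ tends to $1$ remains to be found, as do nearly perfect coverings of practical size. The theorem also says nothing about a radius proportional to $n$, since the hypergraphs that we use must have edges of bounded size.

Finally, \cite{Loidreau} asks for efficiently decodable codes which are not built on Gabidulin codes. The gain in density obtained here comes from a different mechanism, but our codes still use Moore matrices and MRD erasure codes as components. They correct almost all errors of rank at most $t$, and we make no claim on their minimum distance. They therefore do not settle that question.

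\end{document}
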